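# Power-law inertia above 1/3 in the anchored Douglas–Rachford method: critical exponents in the plane and in dimension at least four

Claude

*Autonomous unpublished manuscript*

## Abstract

Shehu et al. (2021) obtained strong convergence of an anchored inertial Douglas–Rachford method when the inertial factors are bounded by a constant smaller than $1/3$. We study the unrelaxed method with anchor weights $a(k+N)^{-p}$, $0<p\le1$, and inertial factors $\frac13+c(k+N)^{-q}$. We ask when it converges for all solvable monotone inclusions, all starting points and all offsets $N$.

The critical value of $q$ is $\min\{p/2,\,2/7\}$ in the plane and $p/2$ in every Hilbert space of dimension at least four. Above this value the method converges strongly. Below it, for every sufficiently large $N$, we construct a problem whose iterates tend to infinity although the anchor is a solution. In dimension at least four and for $q=p/2<1/2$, the critical constant is $c=\sqrt{8a/27}$. Dimension three and some boundary cases remain open.

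## 1 Introduction

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $H$, and suppose that the inclusion
$$0\in Ax+Bx \tag{1}$$
has a solution. For $\lambda>0$, the Douglas–Rachford operator of Lions and Mercier (1979) is
$$T=J_A^\lambda(2J_B^\lambda-I)+I-J_B^\lambda,\qquad J_A^\lambda=(I+\lambda A)^{-1}.$$
Its fixed point set $Z$ is nonempty, closed and convex, and $J_B^\lambda(Z)$ is the solution set of (1).

Shehu et al. (2021) combined this operator with inertia and with the anchor of Halpern (1967). With relaxation parameter $1$, which we use throughout, their method starts from arbitrary $z_0,z_1\in H$ and reads
$$y_k=\alpha_kz_0+(1-\alpha_k)z_k+\theta_k(z_k-z_{k-1}),\qquad z_{k+1}=Ty_k. \tag{2}$$
They assume that $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $0\le\theta_k\le\theta_{k+1}\le\theta<1/3$. Their proof identifies $Z$ with the solution set. We keep the two apart: the relevant limit is the projection $P_Zz_0$, whose image under $J_B^\lambda$ solves (1).

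### 1.1 Motivations and contributions

The bound $1/3$ goes back to Alvarez and Attouch (2001). Under-relaxation permits more inertia (Boţ et al. 2015; Maulén et al. 2022), but for unrelaxed resolvents the condition of Maulén et al. again gives $1/3$. Cortild and Peypouquet (2024) test conditions of this kind on planar rotations with constant parameters. Shehu et al. propose, as future work, to modify their method so as to pass $1/3$.

We determine how far (2) itself can go along the schedules
$$\alpha_k=a(k+N)^{-p},\qquad \theta_k=\tfrac13+\varepsilon_k,\qquad \varepsilon_k=c(k+N)^{-q}, \tag{3}$$
where $a,c,q>0$, $0<p\le1$, and $N\ge0$ is an integer. Call $(a,p,c,q)$ **admissible in $H$** if $z_k\to P_Zz_0$ strongly for all solvable problems (1) and all $\lambda,z_0,z_1,N$. Put
$$\chi=\lim_{k\to\infty}\varepsilon_k^2/\alpha_k\in[0,\infty].$$
Our results are the following.

- In the plane, the parameters are admissible if $q>\min\{p/2,2/7\}$ and are not admissible if $q<\min\{p/2,2/7\}$.
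- If $\dim H\ge4$, they are admissible if $\chi<8/27$, and are not admissible if $\chi>8/27$ and $q<1/2$.

For the usual weights of order $1/k$, the critical excess over $1/3$ is therefore $k^{-2/7}$ in the plane and $k^{-1/2}$ from dimension four on. We know of no earlier result giving either the planar exponent or this dependence on the dimension.

Two ingredients are borrowed. For $\theta_k=1/3$ and $\alpha_k=0$, method (2) is the two-step backward differentiation formula, and our energy identities perturb its classical $G$-stability identity (Dahlquist 1978). Sufficiency of $\chi<8/27$ follows quickly from them. Our examples prescribe an orbit and then extend a monotone set, as in operator interpolation (Ryu et al. 2020).

The following heuristic explains the exponent $2/7$. An excess $\varepsilon$ amplifies rotations of frequency about $\sqrt\varepsilon$ at a rate of about $\varepsilon^2$. A divergent orbit must therefore keep lowering its frequency. In the plane, monotonicity lets the frequency change by only $O(\varepsilon^2)$ while the radius doubles. Halving the frequency then takes about $\varepsilon^{-7/2}$ steps, and only about $k$ steps are available. In $\mathbb R^4$, the orbit avoids this delay by alternating between two orthogonal planes.

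Section 2 contains the energy identities, Sect. 3 the convergence theorems, and Sect. 4 the examples. Section 5 lists the remaining cases.

## 2 Preliminaries

We have $T=(I+M)^{-1}$ for a maximal monotone operator $M$ with $M^{-1}(0)=Z$ (Eckstein and Bertsekas 1992). Every maximal monotone $M$ occurs, by taking $A=M/\lambda$ and $B=0$. Every monotone set has a maximal monotone extension, and maximal monotone graphs are sequentially weak–strong closed (Bauschke and Combettes 2011).

From now on we rename $k+N$ as $k$ and write $u$ for the anchor. Thus $\alpha_k=ak^{-p}$, $\varepsilon_k=ck^{-q}$, and the starting points are $z_N=u$ and $z_{N+1}$. Estimates are stated for sufficiently large $k$. The constant $C$ may change from line to line, and $X\asymp Y$ means $Y/C\le X\le CY$.

Set
$$d_k=z_k-z_{k-1},\qquad s_k=d_{k+1}-d_k,\qquad b_k=1+\theta_k-\alpha_k .$$
The vector $m_{k+1}=y_k-z_{k+1}$ belongs to $Mz_{k+1}$, and
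$$m_{k+1}=-(1-\theta_k)d_{k+1}-\theta_ks_k+\alpha_k(u-z_k). \tag{4}$$
We use two quadratic forms:
$$U_k(x,y)=\|x\|^2-\theta_k\|y\|^2+2\theta_k\|x-y\|^2,$$
$$G_k(x,y)=(2-\theta_k)\|x\|^2-b_k\langle x,y\rangle+\theta_k\|y\|^2 .$$
Both tend to $U_\infty(x,y)=\frac13(\|x\|^2+\|2x-y\|^2)$, so both are eventually $\asymp\|x\|^2+\|y\|^2$.

**Lemma 2.1** *For all $x,y,w\in H$,*
$$2\langle x-(1+\theta_k)y+\theta_kw,x\rangle=U_k(x,y)-U_k(y,w)-3\varepsilon_k\|x-y\|^2+\theta_k\|x-2y+w\|^2, \tag{5}$$
$$2\langle x-b_ky+\theta_kw,x\rangle=G_k(x,y)-G_k(y,w)+\mu_k\|y\|^2+\theta_k\Big\|x-\frac{b_k}{2\theta_k}y+w\Big\|^2, \tag{6}$$
*where*
$$\mu_k=\frac{2\alpha_k(1+\theta_k)-\alpha_k^2-9\varepsilon_k^2}{4\theta_k}=(2+o(1))\alpha_k-\Big(\frac{27}4+o(1)\Big)\varepsilon_k^2 .$$

*Proof* Expand both sides, noting that $\mu_k=2-2\theta_k-b_k^2/(4\theta_k)$. ∎

**Lemma 2.2** *For $\bar z\in Z$, put*
$$E_k=U_k(z_k-\bar z,z_{k-1}-\bar z),\qquad Q_k=2\langle m_{k+1},z_{k+1}-\bar z\rangle+\theta_k\|s_k\|^2 .$$
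*Both terms of $Q_k$ are nonnegative, and*
$$E_{k+1}+Q_k\le E_k+3\varepsilon_k\|d_{k+1}\|^2+2\alpha_k\langle u-z_k,z_{k+1}-\bar z\rangle+Cq\varepsilon_kE_{k+1}/k . \tag{7}$$
*Moreover, with $f_k=(\theta_k-\theta_{k-1})d_{k-1}+(\alpha_k-\alpha_{k-1})(u-z_{k-1})$,*
$$\langle d_{k+1}-b_kd_k+\theta_kd_{k-1},d_{k+1}\rangle\le\langle f_k,d_{k+1}\rangle . \tag{8}$$

*Proof* Nonnegativity follows from monotonicity. For (7), apply (5) to $z_{k+1}-\bar z$, $z_k-\bar z$, $z_{k-1}-\bar z$, and use $|\theta_{k+1}-\theta_k|\le q\varepsilon_k/k$. For (8), combine $\langle m_{k+1}-m_k,d_{k+1}\rangle\ge0$ with $y_k-y_{k-1}=b_kd_k-\theta_kd_{k-1}+f_k$. ∎

We also need a standard fact (see Xu 2002).

**Lemma 2.3** *If $V_k\ge0$, $t_k\in[0,1]$, $\sum t_k=\infty$ and $V_{k+1}\le(1-t_k)V_k+t_k\eta_k$, then $\limsup V_k\le\limsup\eta_k$.*

## 3 Analysis of the convergence

Write $z^*=P_Zu$. We begin with the criterion that holds in every dimension.

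**Lemma 3.1** *Let $\chi<8/27$, and suppose that*
$$\langle v_{k+1}-b_kv_k+\theta_kv_{k-1},v_{k+1}\rangle\le\alpha_k\eta_k(1+\|v_{k+1}\|)$$
*with bounded $\eta_k\ge0$. Then $\{v_k\}$ is bounded, and $v_k\to0$ if $\eta_k\to0$.*

*Proof* Choose $\sigma>0$ with $\mu_k\ge2\sigma\alpha_k$ eventually, and put $V_k=G_k(v_k,v_{k-1})+\sigma\alpha_k\|v_{k-1}\|^2$. The coefficients of $G_{k+1}-G_k$ are $o(\alpha_k)$, so (6) gives
$$(1-o(\alpha_k))V_{k+1}\le V_k-\sigma\alpha_k(\|v_k\|^2+\|v_{k-1}\|^2)+2\alpha_k\eta_k(1+\|v_{k+1}\|).$$
By Young's inequality, there is $\sigma'>0$ such that
$$V_{k+1}\le(1-\sigma'\alpha_k)V_k+C\alpha_k(\eta_k+\eta_k^2).$$
Apply Lemma 2.3. ∎

**Theorem 3.2** *If $\chi<8/27$, the parameters are admissible in every real Hilbert space.*

*Proof* For $v_k=z_k-z^*$, monotonicity gives
$$\langle v_{k+1}-b_kv_k+\theta_kv_{k-1},v_{k+1}\rangle\le\alpha_k\langle u-z^*,v_{k+1}\rangle. \tag{9}$$
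By Lemma 3.1, $\{z_k\}$ is bounded. Hence $\|f_k\|=o(\alpha_k)$, and the same lemma applied to (8) gives $d_k\to0$. By (4), $m_k\to0$, so all weak cluster points lie in $Z$. Therefore $\limsup\langle u-z^*,v_k\rangle\le0$. A last application of Lemma 3.1 to (9) gives $v_k\to0$. ∎

For the rest of this section, $H=\mathbb R^2=\mathbb C$. We first reduce convergence to boundedness.

**Lemma 3.3** *For any schedule (3), a bounded sequence generated by (2) in the plane converges to $z^*$.*

*Proof* Every sequence of indices tending to infinity has a subsequence $k_n$ such that $z_{k_n+j}\to x_j$ for all $j\in\mathbb Z$. The bounded sequence $\{x_j\}$ satisfies $x_{j+1}=T(\frac43x_j-\frac13x_{j-1})$.

Apply (5) with $\theta=1/3$. Comparison with a zero of $M$ shows that the second differences of $\{x_j\}$ are square summable over $\mathbb Z$. Since $\{x_j\}$ is bounded, its first differences $\delta_j$ tend to $0$ as $j\to-\infty$. Comparison of consecutive points shows that $U_\infty(\delta_{j+1},\delta_j)$ is nonincreasing, so it vanishes identically. Thus $\{x_j\}$ is constant and lies in $Z$.

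It follows that $d_k\to0$ and that all cluster points of $\{z_k\}$ lie in $Z$. This finishes the proof if $Z$ is a singleton.

Otherwise, take $\bar z$ in the open segment between $z^*$ and another point of $Z$. Then $\bar z\pm\rho e\in Z$ for some unit vector $e$ and some $\rho>0$. Hence
$$\langle m_k,z_k-\bar z\rangle\ge\rho|\langle m_k,e\rangle|.$$
Use coordinates centred at $\bar z$ with axes $e$ and $ie$, and allow constants to depend on $\bar z$ and on the orbit. Boundedness gives $|m_k^{(1)}z_k^{(1)}|\le CQ_{k-1}$. Subtracting this product from the scalar product gives $|m_k^{(2)}z_k^{(2)}|\le CQ_{k-1}$.

Let $\delta$ be one coordinate of $d_{k+1}$. By (4), either $|\delta|\le C(\|s_{k-1}\|+\|s_k\|+\alpha_k)$, or the corresponding coordinates of both $m_k$ and $m_{k+1}$ have modulus at least $|\delta|/2$. That coordinate of at least one of $z_k,z_{k+1}$ also has modulus at least $|\delta|/2$. In either case we obtain
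$$\|d_{k+1}\|^2\le C(Q_{k-1}+Q_k+\alpha_k^2).$$
Put $V_k=E_k+\frac12Q_{k-1}$, so that $V_k=\frac23\|z_k-\bar z\|^2+o(1)$. Since $\varepsilon_k\to0$, (7) yields
$$V_{k+1}\le(1-3\alpha_k)V_k+\alpha_k\big(2\langle u-\bar z,z_k-\bar z\rangle+o(1)\big).$$
By Lemma 2.3,
$$\limsup\|z_k-\bar z\|^2\le\limsup\langle u-\bar z,z_k-\bar z\rangle.$$
As $\bar z\to z^*$, the right side tends to $\limsup\langle u-z^*,z_k-z^*\rangle\le0$. ∎

Translate so that $0\in Z$, and take $\bar z=0$. For a point $(x,m)$ of the graph of $M$ with $x\ne0$, write
$$x=|x|e^{i\psi},\qquad m=(\gamma+i\omega)x .$$
We call $\gamma\ge0$ its damping and $\omega$ its frequency. Three weakly damped points around the origin control the frequency at all comparable radii.

**Lemma 3.4** *Consider graph points whose moduli are within a factor $K$ of each other. Any two satisfy*
$$(\omega-\omega')\sin(\psi-\psi')\ge-C_K(\gamma+\gamma'). \tag{10}$$
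*If three of them, indexed by $l=0,1,2$, have arguments within $1/10$ of $2\pi l/3$, then each of the points considered satisfies*
$$|\omega-\omega_0|\le C_K(\gamma+\gamma_0+\gamma_1+\gamma_2). \tag{11}$$

*Proof* Inequality (10) follows from
$$0\le\langle m-m',x-x'\rangle=\langle\gamma x-\gamma'x',x-x'\rangle+(\omega-\omega')|x||x'|\sin(\psi-\psi').$$
Applied cyclically, it gives $\omega_{l+1}\ge\omega_l-C_K(\gamma_l+\gamma_{l+1})$, with indices modulo $3$. So the three frequencies differ by at most $C_K\sum\gamma_l$. For any $\psi$, one of the numbers $\sin(\psi-\psi_l)$ is at least $2/5$ and another is at most $-2/5$. Two more uses of (10) give (11). ∎

In view of Theorem 3.2, we may assume $\chi\ge8/27$. In the next two lemmas we therefore suppose that
$$2/7\le q\le1/2,\qquad \alpha_k\le4\varepsilon_k^2\quad\text{eventually}. \tag{12}$$
Then $1/k\le C\varepsilon_k^2$ eventually. Until the end of the proof of Theorem 3.7, **the constants $C$ are absolute if $q<1/2$**, and depend only on $c$ if $q=1/2$. The index from which an estimate holds may depend on all the data.

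Define
$$F_k=G_k(d_k,d_{k-1}),\qquad \Phi_k=|u|^2+E_k+F_k/\varepsilon_k,\qquad X_k=F_k+\Phi_k/k .$$

**Lemma 3.5** *Under (12), $\Phi_{k+1}\le(1+C\varepsilon_k^2)\Phi_k$ and*
$$F_{k+1}/\varepsilon_{k+1}\le F_k/\varepsilon_k+C\varepsilon_kX_k. \tag{13}$$
*If $\Phi_k$ exceeds a sufficiently large multiple of $|u|^2$, then also*
$$E_{k+1}+Q_k\le E_k+C\varepsilon_kX_k. \tag{14}$$

*Proof* We have $|f_k|\le C\varepsilon_k^2\sqrt{X_k}$, so (8) gives $|d_{k+1}|\le C\sqrt{X_k}$. Also $\mu_k\ge-7\varepsilon_k^2$, and the coefficients of $G_{k+1}-G_k$ are $O(\varepsilon_k^2)$. Hence (6) and (8) give $F_{k+1}\le F_k+C\varepsilon_k^2X_k$. Since $\varepsilon_k/\varepsilon_{k+1}\le1+1/k$, (13) follows.

Next, $X_k\le C\varepsilon_k\Phi_k$, so $E_{k+1}\le C\Phi_k$. Insert
$$2\langle u-z_k,z_{k+1}\rangle\le|u|^2-|z_k|^2+|d_{k+1}|^2$$
into (7). This gives (14) with the additional term $\alpha_k(|u|^2-|z_k|^2)$. That term is at most $4\varepsilon_k^2\Phi_k$, which proves the bound on $\Phi_{k+1}$.

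If the additional term is positive, then $\Phi_k\le C(|u|^2+F_k/\varepsilon_k)$. For $\Phi_k\ge2C|u|^2$, this forces $|u|^2\le F_k/\varepsilon_k$. The term is then at most $4\varepsilon_kF_k$, and (14) follows. ∎

The main step shows that an unbounded orbit makes a weakly damped full turn at every large scale.

**Lemma 3.6** *Assume (12), and let $\{z_k\}$ be unbounded. For all large $j$, there are increasing indices $\tau_j$ and numbers $0<v_j\le\sqrt{\varepsilon_{\tau_j}}$ such that:*

*(a) $\sum_{\tau_j\le k<\tau_{j+1}}\varepsilon_k^2\ge1/C$.*

*(b) There are three graph points with moduli $\asymp2^j$, arguments as in Lemma 3.4, and dampings at most $C\varepsilon_{\tau_j}v_j^2$. The frequency $\Omega_j$ of the first satisfies $|\Omega_j|\asymp v_j$.*

*Proof* **Step 1: choice of $\tau_j$.** Discard the initial indices at which Lemma 3.5 does not yet apply, and put $\Psi_k=(1+k^{-1/4})\Phi_k$. Let $n_j$ be the first index with $\Psi_k>4^{j+1}$, and let $\tau_j$ be the last index before $n_j$ with $\Psi_k\le4^j$. Then $\tau_{j+1}\ge n_j-1$, so $\tau_j\to\infty$. Lemma 3.5 gives
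$$\Phi_{\tau_j}=(1+o(1))4^j,\qquad \sum_{\tau_j\le k<n_j}\varepsilon_k^2\ge1/C. \tag{15}$$
This proves (a).

Write $\tau=\tau_j$ and $\varepsilon=\varepsilon_\tau$. Below, $o(\cdot)$ refers to $j\to\infty$. Divide all vectors by $\sqrt{\Phi_\tau}$, which changes neither dampings nor frequencies. Now $\Phi_\tau=1$ and $|u|=o(1)$. Put $v=v_j=\sqrt{F_\tau}\le\sqrt\varepsilon$.

By the choice of $\tau$, we have $\Phi_k\ge1$ on $[\tau,n_j]$ and $\Phi_{\tau+1}\ge1+\tau^{-5/4}/8$. Adding (13) and (14) gives
$$\tau^{-5/4}\le C\varepsilon(v^2+1/\tau).$$
Since $q>1/4$, we get $v^2\ge\tau^{-5/4}/(C\varepsilon)$, and hence
$$1/\tau=o(v^2),\qquad \varepsilon^2=o(v). \tag{16}$$

**Step 2: the orbit stays near a circle.** Let $n=\lceil L/v\rceil$, where the constant $L\ge1$ will be fixed in Step 3. Until then, $C$ does not depend on $L$. By (16), $n\varepsilon^2=o(1)$ and $n=o(\tau)$. Thus $\tau+n\le n_j$ by (15).

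On $[\tau,\tau+n]$ we have $\varepsilon_k=(1+o(1))\varepsilon$. Lemma 3.5 and (16) give $\Phi_k=1+o(1)$ and $X_k\le2v^2$ there. Sum (13) and (14) separately, and compare the results with $\Phi_k\ge\Phi_\tau$. This yields
$$\sum_{k=\tau}^{\tau+n-1}Q_k\le Cn\varepsilon v^2,\qquad |E_k-E_\tau|+\Big|\frac{F_k}{\varepsilon_k}-\frac{v^2}{\varepsilon}\Big|\le Cn\varepsilon v^2. \tag{17}$$
Consequently, throughout this interval,
$$F_k=(1+o(1))v^2,\qquad |d_k|\le Cv,\qquad |z_k|^2=\tfrac32E_\tau+o(1).$$

Let $\rho$ be the maximum of $|z_k|$ on the interval. Summation by parts, the Cauchy–Schwarz inequality and (17) give
$$nv^2/C\le\sum_{k=\tau+1}^{\tau+n}|d_k|^2\le\rho\Big(Cv+\sum_{k=\tau+1}^{\tau+n-1}|s_k|\Big)\le C\rho nv\sqrt\varepsilon,$$
where we used $n\sqrt\varepsilon\ge1$. So $v^2/\varepsilon\le C\rho^2$, and $1=\Phi_\tau\le C\rho^2+o(1)$. Therefore $|z_k|\asymp1$ on the whole interval. Choose real arguments $\psi_k$ of $z_k$ with $|\psi_{k+1}-\psi_k|\le Cv$.

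**Step 3: the orbit makes a full turn.** Call the step from $k$ to $k+1$ *good* if $\tau<k\le\tau+n-2$ and
$$Q_{k-1}+Q_k+Q_{k+1}\le\sqrt\varepsilon\,v^2.$$
By (17), all but $o(n)$ steps are good.

At a good step, the vectors $d_{k-1},\dots,d_{k+2}$ differ by $o(v)$, so they have modulus $\asymp v$. By (4), (12) and (16), $m_{k+2}=-\frac23d_{k+2}+o(v)$. Let $\gamma_{k+2}$ and $\omega_{k+2}$ be the damping and frequency of $(z_{k+2},m_{k+2})$. The bound on $Q_{k+1}$ now gives
$$\gamma_{k+2}=o(v^2),\qquad |\omega_{k+2}|\asymp v. \tag{18}$$
Both $\psi_{k+1}-\psi_k$ and $\psi_{k+2}-\psi_{k+1}$ equal $-\frac32\omega_{k+2}+o(v)$.

Suppose that an increasing good step $k$ and a decreasing good step $l$ cross the same real value of the argument. Then
$$\psi_{k+2}-\psi_{l+2}\asymp v,\qquad \omega_{l+2}-\omega_{k+2}\asymp v.$$
This contradicts (10) and (18). Hence all good steps crossing a given value $t$ have the same direction.

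For almost every $t$, the signed number of all crossings is $\pm1$ if $t$ lies between $\psi_\tau$ and $\psi_{\tau+n}$, and is $0$ otherwise. The number of good crossings is thus at most the number of other crossings plus the indicator of that interval. Integration in $t$ gives
$$|\psi_{\tau+n}-\psi_\tau|\ge nv/C-o(nv).$$
Fix $L$ so that the right side exceeds $3\pi$ for large $j$.

**Step 4: the three points.** The orbit traverses each of the three arcs in Lemma 3.4, spending at least $1/(Cv)$ steps in each. By (17), each arc contains an iterate with damping at most $C\varepsilon v^2$. Apply (11) to these three points and a point satisfying (18). This gives $|\Omega_j|\asymp v$. ∎

**Theorem 3.7** *There is an absolute constant $c_0>0$ such that, for all $a>0$ and $0<p\le1$, the parameters are admissible in the plane if $q>2/7$, or if $q=2/7$ and $c<c_0$.*

*Proof* By Theorem 3.2, we may assume (12). By Lemma 3.3, it suffices to rule out an unbounded orbit.

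Suppose there is one, and apply (11) to the points of Lemma 3.6 at levels $j$ and $j+1$:
$$|\Omega_{j+1}-\Omega_j|\le C(\varepsilon_{\tau_j}v_j^2+\varepsilon_{\tau_{j+1}}v_{j+1}^2)\le C\varepsilon_{\tau_j}^{3/2}(|\Omega_j|+|\Omega_{j+1}|).$$
Hence $|\Omega_{j+1}|\ge|\Omega_j|\exp(-C\varepsilon_{\tau_j}^{3/2})$ for large $j$. Since $\varepsilon_k$ decreases, Lemma 3.6(a) gives
$$\varepsilon_{\tau_j}^{3/2}\le C\sum_{\tau_{j-1}\le k<\tau_j}\varepsilon_k^{7/2}.$$
So there is $\kappa>0$, depending on the orbit, such that
$$\kappa\exp\Big(-C\sum_{k<\tau_j}\varepsilon_k^{7/2}\Big)\le|\Omega_j|\le C\sqrt{\varepsilon_{\tau_j}} .$$
If $q>2/7$, the left side stays away from zero while the right side tends to zero. If $q=2/7$, the two sides have orders $\tau_j^{-Cc^{7/2}}$ and $\tau_j^{-1/7}$, which is impossible when $Cc^{7/2}<1/7$. ∎

**Remark 3.8** A linear $T$ on $\mathbb R^d$ with $Z=\{0\}$ detects none of these thresholds. By (5), the orbits of the limiting recursion are bounded, and the first part of the proof of Lemma 3.3 shows that they tend to zero. Its matrix therefore has spectral radius below one. Thus (2) converges for every schedule (3).

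## 4 Examples of divergence

Throughout this section, $\chi>8/27$ and $q<1/2$. Fix $\delta>0$ such that eventually
$$\alpha_k\le(\tfrac{27}8-\delta)\varepsilon_k^2,$$
taking $\delta=3$ if $\chi=\infty$. The anchor is $u=z_N=0$, and $N$ is large. Constants may depend on the fixed parameters, but not on $N$ or on any running index.

It suffices to construct a sequence with $\|z_k\|\to\infty$ for which the set
$$\Gamma=\{(0,0)\}\cup\{(z_k,m_k):k\ge N+2\},\qquad m_{k+1}=b_kz_k-\theta_kz_{k-1}-z_{k+1}, \tag{19}$$
is monotone. Indeed, embed $\Gamma$ in $H\times H$, extend it to a maximal monotone $M$, and take $A=M/\lambda$, $B=0$. Then (2) generates this sequence, and the anchor solves (1).

**Lemma 4.1** *Fix $K$. On an integer interval starting at $k_0$, let $\ell_k=\gamma_k+i\omega_k$ satisfy*
$$0\le\gamma_k\le K\varepsilon_k^2,\qquad \omega_k^2\le K\varepsilon_k,\qquad |\ell_{k+1}-\ell_k|\le K/k .$$
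*Let $\zeta_{k_0}=0$, $\zeta_{k_0+1}\ne0$, and $(1+\ell_{k+1})\zeta_{k+1}=b_k\zeta_k-\theta_k\zeta_{k-1}$. For large $k_0$, all later terms are nonzero, and*
$$\log\Big|\frac{\zeta_{k+1}}{\zeta_k}\Big|=\frac32\Big[\frac{27}8\Big(\varepsilon_k^2-\big(\varepsilon_k-\tfrac12\omega_k^2\big)^2\Big)-\alpha_k-\gamma_k\Big]+o(\varepsilon_k^2)+O(2^{k_0-k}), \tag{20}$$
*uniformly as $k_0\to\infty$.*

*Proof* The ratios $\xi_k=\zeta_{k-1}/\zeta_k$ start from $0$ and obey $\xi_{k+1}=h_k(\xi_k)$, where
$$h_k(\xi)=\frac{1+\ell_{k+1}}{b_k-\theta_k\xi}.$$
On the disc $|\xi|\le3/2$, these maps and their derivatives approach those of $3/(4-\xi)$. For large $k_0$, they map the disc into itself, have Lipschitz constant at most $1/2$, and have modulus at least $1/2$. Their fixed points satisfy $\xi_k^*=1+O(\sqrt{\varepsilon_k})$ and $\xi_{k+1}^*-\xi_k^*=O(1/k)$. Hence
$$\xi_{k+1}-\xi_k^*=O(1/k+2^{k_0-k}).$$
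Since $1/k=o(\varepsilon_k^2)$, it remains to compute $g=-\log|\xi_k^*|$.

Drop indices and write $\xi^*=e^x$ with $x=-g+i\varphi=O(\sqrt\varepsilon)$. The fixed point equation gives
$$\ell=be^x-\theta e^{2x}-1=-\alpha+(\tfrac23-\varepsilon)x-\tfrac32\varepsilon x^2-\tfrac29x^3-\tfrac16x^4+O(\varepsilon^{5/2}).$$
This first shows that $g=O(\varepsilon^{3/2})$ and $\varphi=\frac32\omega+O(\varepsilon^{3/2})$. Taking real parts again, we find
$$\tfrac23g=\tfrac32\varepsilon\varphi^2-\tfrac16\varphi^4-\alpha-\gamma+O(\varepsilon^{5/2}).$$
Substituting for $\varphi$ gives (20). ∎

The first example is a planar spiral whose frequency decreases slowly.

**Theorem 4.2** *Let $\dim H\ge2$. Suppose that $\chi>8/27$ and $q<2/7$, or that $q=2/7<p/2$ and $c\ge1$. For every sufficiently large $N$, there are a maximal monotone $A$ and starting points such that, with $B=0$, the anchor solves (1) and $\|z_k\|\to\infty$.*

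*Proof* Put $N'=N+\lceil N^{(1+2q)/2}\rceil$, so that $N'/N\to1$. Define
$$e_k=\varepsilon_{\max\{k,N'\}},\qquad \gamma_k=\tfrac\delta2e_k^2,\qquad \ell_k=\gamma_k+i\sqrt{2e_k}.$$
Let $z_k\in\mathbb C$ be the sequence of Lemma 4.1 with $z_N=0$ and $z_{N+1}=1$. Then $m_k=\ell_kz_k$. For $r_k=|z_k|$, (20) gives
$$\log(r_{k+1}/r_k)\ge\tfrac\delta2\varepsilon_k^2-C2^{N-k}.$$
Since $(N'-N)\varepsilon_{N'}^2\to\infty$, we have for large $N$
$$r_{N'}=\max_{j\le N'}r_j,\qquad r_{k+1}\ge(1+\tfrac\delta4\varepsilon_k^2)r_k\quad(k\ge N').$$
In particular, $r_k\to\infty$.

Either hypothesis gives $\delta^2k\varepsilon_k^{7/2}\ge9$ for all $k\ge N$ when $N$ is large. Therefore, for $k\ge N'$,
$$|\ell_{k+1}-\ell_k|\,r_k\le\frac{\sqrt{\varepsilon_k}}k\,r_k\le\frac{\delta^2}9\varepsilon_k^4r_k\le\gamma_{k+1}(r_{k+1}-r_k). \tag{21}$$
We claim that
$$|\ell_k-\ell_j|\,r_j\le\gamma_k(r_k-r_j)\qquad(k\ge N',\ j\le k). \tag{22}$$
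This is clear for $k=N'$ and for $j=k$. If it holds for $k$, put $\Delta=|\ell_{k+1}-\ell_k|$. Then $\gamma_k\le\gamma_{k+1}+\Delta$, and (21) gives
$$|\ell_{k+1}-\ell_j|\,r_j\le\Delta r_j+(\gamma_{k+1}+\Delta)(r_k-r_j)\le\gamma_{k+1}(r_{k+1}-r_j).$$
This proves (22). For such $j$ and $k$,
$$\langle m_k-m_j,z_k-z_j\rangle\ge|z_k-z_j|\big(\gamma_k|z_k-z_j|-|\ell_k-\ell_j|r_j\big)\ge0 .$$
Points with indices at most $N'$ lie on one monotone linear graph, and $\langle m_k,z_k\rangle=\gamma_kr_k^2\ge0$. Hence $\Gamma$ is monotone. ∎

The second example uses two planes in turn. The frequency in one plane is changed only while the orbit has no component in it.

**Theorem 4.3** *Let $\dim H\ge4$, $\chi>8/27$ and $q<1/2$. Then the conclusion of Theorem 4.2 holds.*

*Proof* **Construction.** Choose $\Lambda>1$ with $\frac{27}8(\Lambda^{5q}-1)^2<\delta/2$. For $n\ge0$, put
$$t_n=\lfloor\Lambda^nN\rfloor,\qquad e_n=\varepsilon_{t_{3n}},\qquad \ell^{(n)}=e_n^3+i\sqrt{2e_n}.$$
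Let $\zeta^n$ be the sequence of Lemma 4.1 on $[t_{3n},t_{3n+5}]$ with constant coefficient $\ell^{(n)}$, extended by zero outside this interval. We call it the $n$th piece. Normalize the pieces successively by
$$\zeta^0_{N+1}=1,\qquad |\zeta^{n+1}_{t_{3n+4}}|=|\zeta^n_{t_{3n+4}}|,$$
and set
$$z_k=\Big(\sum_{n\text{ even}}\zeta_k^n,\ \sum_{n\text{ odd}}\zeta_k^n\Big)\in\mathbb C^2,\qquad r_k=\|z_k\| .$$
Consecutive pieces in the same coordinate are separated by the gap between $t_{3n+5}$ and $t_{3n+6}$. Below, $\kappa$ denotes a positive constant. A quantity is *negligible at $k$* if it is $O(\exp(-\kappa k^{1-2q}))$.

**Growth.** By (20) and the choice of $\Lambda$,
$$\log|\zeta^n_{k+1}/\zeta^n_k|\ge\tfrac\delta2\varepsilon_k^2-C2^{t_{3n}-k}\qquad(t_{3n}<k<t_{3n+5}). \tag{23}$$
On the overlap of pieces $n$ and $n+1$ we have $\varepsilon_k\le e_{n+1}<e_n$. Hence
$$(e_n-\varepsilon_k)^2-(e_{n+1}-\varepsilon_k)^2\ge(e_n-e_{n+1})^2\ge\kappa\varepsilon_k^2 .$$
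By (20), each step on the overlap increases $\log|\zeta_k^{n+1}/\zeta_k^n|$ by at least $\kappa\varepsilon_k^2-C2^{t_{3n+3}-k}$. This logarithm vanishes at $t_{3n+4}$.

It follows that piece $n+1$ is negligible relative to $r_k$ during its first $\sqrt{t_{3n+3}}$ steps. Likewise, piece $n$ is negligible relative to $r_k$ at its last two indices. Together with (23), this gives
$$r_{k+1}\ge(1+\tfrac\delta4\varepsilon_k^2)r_k\qquad(k\ge N+\sqrt N).$$
By (23), all earlier radii are at most a constant times $r_{\lceil N+\sqrt N\rceil}$. Thus $r_k\to\infty$. Moreover, for $k\ge t_3$ and $j<k$,
$$r_k-r_j\ge\kappa\varepsilon_k^2r_k, \tag{24}$$
$$r_j/r_k\ \text{ is negligible at }k\ \text{ if }\ j\le k/\sqrt\Lambda. \tag{25}$$

**Monotonicity.** For $k\le t_3$ we have $m_k=\ell^{(0)}z_k$, so these points and the origin form a monotone set.

Fix $k>t_3$. Let $L_k$ be the complex diagonal matrix whose entry in each coordinate is the coefficient $\ell^{(n)}$ of the latest piece in that coordinate with $t_{3n}\le k$. Then $\langle L_kx,x\rangle\ge\varepsilon_k^3\|x\|^2$. We claim that
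$$\|m_j-L_kz_j\|/r_k\ \text{ is negligible at }k,\ \text{ uniformly for }N+2\le j\le k. \tag{26}$$
For $j\le k/\sqrt\Lambda$, this follows from (19) and (25).

For larger $j$, the gaps ensure that every nonzero coordinate of $z_j$ belongs to the piece used in $L_k$. The recurrence then gives $m_j=L_kz_j$, except at the first nonzero index of a piece and at the two indices after its end. There the discrepancy is bounded by a constant times the first nonzero value, or the last two values, of that piece. These values are negligible relative to $r_j\le r_k$. Since $j\asymp k$, (26) follows.

By (24) and (26), for $N+2\le j<k$,
$$\langle m_k-m_j,z_k-z_j\rangle\ge\big(\kappa\varepsilon_k^7-Ce^{-\kappa k^{1-2q}}\big)r_k^2 .$$
The right side is positive for all $k>t_3$ when $N$ is large. The same estimate holds with $(0,0)$ in place of $(z_j,m_j)$. Hence $\Gamma$ is monotone. ∎

Theorems 3.2, 3.7, 4.2 and 4.3 together give the critical values.

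**Corollary 4.4** *Let $q^*=\min\{p/2,2/7\}$ if $\dim H=2$, and $q^*=p/2$ if $\dim H\ge4$. For all $a,c>0$ and $0<p\le1$, the parameters are admissible if $q>q^*$ and are not admissible if $q<q^*$.*

*Suppose further that $q=p/2$, and that either $\dim H\ge4$ and $p<1$, or $\dim H\ge2$ and $p<4/7$. Then the parameters are admissible if $c<\sqrt{8a/27}$ and are not admissible if $c>\sqrt{8a/27}$.*

## 5 Final remarks

Along power-law schedules, the unrelaxed method of Shehu et al. tolerates inertia above $1/3$ without modification. Four dimensions already force the critical exponent of a general Hilbert space. In the plane, monotonicity adds a second source of stability, which dominates the effect of the anchor when $p>4/7$.

The following questions are not settled here.

- In dimension three, our results give convergence for $q>p/2$ and divergence for $q<\min\{p/2,2/7\}$. This leaves a gap when $p>4/7$.
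- We do not determine the critical constant $c$ in the plane at $q=2/7$, or in higher dimensions at $(p,q)=(1,1/2)$. The case $\chi=8/27$ is open except where Theorem 3.7 applies.
- The examples require a sufficiently large offset $N$. We do not claim divergence for every small offset.

## References

Alvarez F, Attouch H (2001) An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal 9:3–11

Bauschke HH, Combettes PL (2011) Convex analysis and monotone operator theory in Hilbert spaces. Springer, New York

Boţ RI, Csetnek ER, Hendrich C (2015) Inertial Douglas–Rachford splitting for monotone inclusion problems. Appl Math Comput 256:472–487

Cortild D, Peypouquet J (2024) Krasnoselskii–Mann iterations: inertia, perturbations and approximation. arXiv:2401.16870

Dahlquist G (1978) G-stability is equivalent to A-stability. BIT 18:384–401

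Eckstein J, Bertsekas DP (1992) On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math Program 55:293–318

Halpern B (1967) Fixed points of nonexpanding maps. Bull Am Math Soc 73:957–961

Lions PL, Mercier B (1979) Splitting algorithms for the sum of two nonlinear operators. SIAM J Numer Anal 16:964–979

Maulén JJ, Fierro I, Peypouquet J (2022) Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791

Ryu EK, Taylor AB, Bergeling C, Giselsson P (2020) Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J Optim 30:2251–2271

Shehu Y, Dong QL, Liu LL, Yao JC (2021) New strong convergence method for the sum of two maximal monotone operators. Optim Eng 22:2627–2653

Xu HK (2002) Iterative algorithms for nonlinear operators. J Lond Math Soc 66:240–256
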